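# Szegő's Condition and the Log-Determinant of Large Block-Hankel Gaussian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf W$ be the $ML\times N$ block-Hankel matrix built from $M$ independent stationary complex Gaussian series with a common spectral density $S$. We study the log-determinant independence statistic of $\mathbf{WW}^H$ when $M,L\to\infty$ and $ML/N\to c\in(0,1)$. If $\int\log S>-\infty$, it converges almost surely to its Marchenko–Pastur value. If $\int\log S=-\infty$, then for any such sequence of dimensions some rearrangement of $S$ makes it tend to $-\infty$ along a subsequence. For $\alpha>1$, the worst rate of divergence among densities with $\exp(-|\nu|^{-\alpha})\le S\le1$ is $L^{(\alpha-1)/(\alpha+1)}$, attained by a $C^\infty$ density with one zero. If $S$ is supported on a band of width $b\in(c,1)$ on which $\log S$ is integrable, the statistic diverges linearly in $L$, with an explicit slope.

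## 1. Introduction

### 1.1. The problem and the main results

Let $x_1,\dots,x_M$ be independent, centred, circular complex Gaussian sequences with
$$\mathbb E[x_m(k)x_m^*(k')]=\int_0^1S_m(\nu)e^{2i\pi(k-k')\nu}d\nu .$$
Here a spectral density $S_m$ is any nonnegative integrable function with positive integral. Put $\mathbf W_m=N^{-1/2}(x_m(i+j))_{0\le i<L,\,0\le j<N}$ and stack these blocks into $\mathbf W$. We write
$$\hat{\mathbf R}=\mathbf{WW}^H,\qquad \hat{\mathbf R}_m=\mathbf W_m\mathbf W_m^H,\qquad \mathbf R_m=\mathbb E\hat{\mathbf R}_m .$$

Loubaton and Mestre [1] found a deterministic equivalent for the eigenvalue distribution of $\hat{\mathbf R}$. They assume summable covariances and densities bounded above and away from zero. Their intended application is the statistic
$$\hat\kappa_N=\frac1{ML}\Big(\log\det\hat{\mathbf R}-\sum_{m=1}^M\log\det\hat{\mathbf R}_m\Big)\le 0 .$$
We determine how far their hypotheses can be weakened for this application. All limits are taken along a sequence $M=M(N)$, $L=L(N)$ with
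$$M\to\infty,\qquad L\to\infty,\qquad ML/N\to c\in(0,1],\qquad N\ge(M+1)L. \tag{1.1}$$
The last condition holds eventually if $c<1$. The relative growth of $M$ and $L$ is arbitrary. The logarithmic moment of the Marchenko–Pastur law is
$$\kappa_c=\int_0^1\log(1-ct)\,dt .$$
We also set
$$\delta_m=\frac1L\log\det\mathbf R_m-\int\log S_m\ \ge0,\qquad D=\frac{\det\hat{\mathbf R}}{\prod_m\det\mathbf R_m}.$$

**Theorem 1.1.** *(i) For all dimensions with $N>ML$, if the $\delta_m$ are finite, then*
$$\mathbb E D\le\prod_{m=1}^M\Big(1-\frac{(m-1)L}{N}+\sqrt{\frac{\delta_m}2}\Big)^L,\qquad \mathbb E D^{-1}\le\prod_{m=1}^M\Big(\frac{e^{\delta_m}}{1-mL/N}\Big)^L. \tag{1.2}$$
*(ii) Assume (1.1) and $\frac1M\sum_m\delta_m\to0$, where the densities may depend on $N$. Then, almost surely,*
$$\frac1{ML}\log\det\hat{\mathbf R}-\frac1M\sum_m\int\log S_m\to\kappa_c,\qquad\hat\kappa_N\to\kappa_c .$$

Both bounds in (1.2) are equalities for white noise with $L=1$. Part (ii) applies whenever all series have the same fixed density $S$ and Szegő's condition $\int\log S>-\infty$ holds.

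In the next three theorems, (1.1) is assumed and all series have the same fixed density. A rearrangement of $S$ is a function with the same distribution under Lebesgue measure. Upper and lower bounds on $S$ are preserved by rearrangement, and among all conditions with this property Szegő's is the weakest possible.

**Theorem 1.2.** *Fix a sequence of dimensions and a density $S$. If $\int\log S=-\infty$, there is a rearrangement of $S$ for which $\hat\kappa_N\to-\infty$ almost surely along a deterministic subsequence. Consequently, $\hat\kappa_N\to\kappa_c$ almost surely for every rearrangement of $S$ if and only if $\int\log S>-\infty$.*

A single zero can already cause divergence along the whole sequence. We identify frequencies with $[-\frac12,\frac12]$.

**Theorem 1.3.** *Let $c<1$, $\alpha>1$ and $\gamma=\frac{\alpha-1}{\alpha+1}$. For every density satisfying*
$$\exp(-|\nu|^{-\alpha})\le S(\nu)\le1, \tag{1.3}$$
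*we have $\liminf L^{-\gamma}\hat\kappa_N>-\infty$ almost surely. There is a $C^\infty$ density satisfying (1.3), depending only on $\alpha$ and $c$, for which $\limsup L^{-\gamma}\hat\kappa_N<0$ almost surely.*

This example meets every hypothesis of [1] except the lower bound on $S$, and it vanishes only at $\nu=0$. For $0<\alpha<1$, Theorem 1.1 covers all densities satisfying (1.3).

**Theorem 1.4.** *Let $S$ vanish outside $\Gamma=[-b/2,b/2]$, where $0<b<1$, and assume $\int_\Gamma\log S>-\infty$. If $c<b$, then almost surely*
$$\frac{\hat\kappa_N}{L}\longrightarrow\int_0^1(1-t)\log\Big(1-\frac{\tan^2(\pi ct/2)}{\tan^2(\pi b/2)}\Big)dt\ <0. \tag{1.4}$$
*If $c>b$, then $\hat\kappa_N/L\to-\infty$ almost surely.*

We do not claim that every individual density outside Szegő's class causes divergence. Also, for densities varying with $N$, the hypotheses of [1] do not force $\frac1M\sum_m\delta_m\to0$. Without that condition, Theorem 1.1 gives bounds but no limit.

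### 1.2. Motivations

The test considered in [1] rejects independence when $\hat\kappa_N$ is too negative. Since the spectral densities are unknown, its threshold must not depend on them. With independent snapshots this is automatic, because each block can be whitened. For Hankel blocks, whitening the rows leaves the dependence between columns in place.

Theorem 1.1 shows that any fixed threshold below $\kappa_c$ has vanishing false alarm probability throughout Szegő's class. This includes long memory, discontinuous spectra and zeros of finite order. In the examples of Theorems 1.3 and 1.4, every fixed threshold rejects a true null hypothesis with probability tending to one. For band-limited signals this happens however small $c$ is.

### 1.3. On the literature

The results of [1] concern bounded continuous functions of the eigenvalues, and the logarithm appears there only as a prospective application. The sequel [3] proves the Marchenko–Pastur law for the block correlation matrix, whose normalized log-determinant is $\hat\kappa_N$. It assumes two-sided bounds on the densities, weighted summability of the covariances, and $L=O(N^\beta)$ with $\beta<1$. Its test functions are smooth at $0$.

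The usual way to reach the logarithm is to bound the smallest eigenvalue. For white noise, $c<1$ and $L=O(N^\beta)$ with $\beta<2/3$, this is done in [2]. The general inequalities of [4] locate the spectrum of such models when $M$ exceeds a power of $\log N$. Our proof needs no bound on the smallest eigenvalue. Related statistics are studied in [5] for spectral coherence matrices and in [6] for independent snapshots.

The effect of spectral gaps and deep zeros on deterministic Toeplitz determinants goes back to Rosenblatt [7]. Our examples use the exponential ill-conditioning of Vandermonde matrices with crowded nodes, for which see [8]. Constrained equilibrium problems were introduced by Rakhmanov [9], and the constrained equilibrium measure of an arc appears in Geronimo and Liechty [10]. We claim no novelty for that measure. We rederive it in Lemma 6.1, using the superposition idea of [11], to obtain its energy in a convenient form.

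### 1.4. Notations and background on Toeplitz determinants

Frequencies belong to $\mathbb R/\mathbb Z$, $|\nu|$ is the distance to $0$, and $e(\nu)=e^{2i\pi\nu}$. As in [1], $\mathbf d_K(\nu)=(e(j\nu))_{0\le j<K}$ and $\mathbf a_K=\mathbf d_K/\sqrt K$. We put $\mathcal T_K(f)=\int f\,\mathbf d_K\mathbf d_K^H$, so that $\mathbf R_m=\mathcal T_L(S_m)$. For $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$, let
$$V(\boldsymbol\nu)=\prod_{i<j}|e(\nu_i)-e(\nu_j)|^2,\qquad G(\boldsymbol\nu)=\det\big(\mathbf a_N^H(\nu_i)\mathbf a_N(\nu_j)\big)_{i,j}\in[0,1].$$

For a density $f$, we use Heine's formula and Szegő's inequality [12]:
$$\det\mathcal T_K(f)=\frac1{K!}\int V(\boldsymbol\nu)\prod_if(\nu_i)\,d\boldsymbol\nu,\qquad \frac1K\log\det\mathcal T_K(f)\ge\int\log f. \tag{1.5}$$
Szegő's theorem states that $\frac1K\log\det\mathcal T_K(f)\to\int\log f$. Fischer's inequality bounds the determinant of a positive semidefinite matrix by the product of the determinants of its diagonal blocks.

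The logarithmic energy of a probability measure with Fourier coefficients $\hat\mu(s)$ is
$$I(\mu)=-\iint\log|e(\nu)-e(\nu')|\,d\mu(\nu)d\mu(\nu')=\sum_{s\ge1}\frac{|\hat\mu(s)|^2}{s}.$$
It vanishes only for Lebesgue measure.

Finally, Markov's inequality and the Borel–Cantelli lemma give, under (1.1),
$$X_N\ge0,\quad \mathbb EX_N\le1\quad\Longrightarrow\quad\limsup\frac{\log X_N}{ML}\le0\quad\text{a.s.} \tag{1.6}$$

## 2. Moments of the determinant

### 2.1. The first moment

**Lemma 2.1.** *If $ML\le N$, then, with $\boldsymbol\nu^m=(\nu_{m,i})_{0\le i<L}$,*
$$\mathbb E\det\hat{\mathbf R}=\int G(\boldsymbol\nu^1,\dots,\boldsymbol\nu^M)\prod_{m=1}^M\Big(\frac{V(\boldsymbol\nu^m)}{L!}\prod_iS_m(\nu_{m,i})\,d\boldsymbol\nu^m\Big). \tag{2.1}$$

*Proof.* Put $z_{m,i}=e(\nu_{m,i})$ and $d\sigma=\prod_{m,i}S_m(\nu_{m,i})d\nu_{m,i}$. For a set $J$ of $ML$ column indices, let
$$\Delta_J(z)=\det(z_{m,i}^j)_{(m,i),\,j\in J},\qquad F_J(z)=\Delta_J(z)\prod_{m,i}z_{m,i}^i .$$
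Replacing each monomial $\prod z_{m,i}^{t_{m,i}}$ of $F_J$ by $\prod x_m(t_{m,i})$ gives the minor $N^{ML/2}\det\mathbf W_J$. Wick's formula for circular Gaussian variables therefore yields
$$N^{ML}\,\mathbb E|\det\mathbf W_J|^2=\sum_\tau\int F_J(z)F_J(z_\tau)^*d\sigma=\frac1{(L!)^M}\int\Big|\sum_\tau F_J(z_\tau)\Big|^2d\sigma ,$$
where $\tau$ runs over the permutations preserving each block. As $\Delta_J$ is antisymmetric, the last integrand is $|\Delta_J|^2\prod_mV(\boldsymbol\nu^m)$. Sum over $J$ and apply the Cauchy–Binet formula on both sides. ∎

The right side of (2.1) is positive. Hence $\det\hat{\mathbf R}$, a polynomial in Gaussian variables, is almost surely positive, and $\hat\kappa_N$ is well defined. Taking $M=1$ and using $G\le1$ and (1.5), we get
$$\mathbb E\det\hat{\mathbf R}_m\le\det\mathbf R_m. \tag{2.2}$$

### 2.2. The first negative moment

Let $p_1,\dots,p_K$ be polynomials in $e(\nu)$ of degree less than $L$, with $K\times L$ coefficient matrix $\mathbf P$. Put $\mathbf Y_m=\mathbf{PW}_m$ and stack these blocks into $\mathbf Y$.

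**Lemma 2.2.** *Let $h>M/N$. Let $\xi_1,\dots,\xi_K$ be auxiliary random frequencies, with expectation $\langle\cdot\rangle$, such that*
$$h\Big\langle\sum_if(\xi_i)\Big\rangle\le\int f\quad\text{for all }f\ge0. \tag{2.3}$$
*Then*
$$-\log\mathbb E\big[\det(\mathbf{YY}^H)^{-1}\big]\ge\sum_{m=1}^M\Big\{K\log\Big(h-\frac mN\Big)+\Big\langle\log|\det(p_a(\xi_i))|^2+\sum_i\log S_m(\xi_i)\Big\rangle\Big\}.$$

*Proof.* The right side is less than $+\infty$ by (2.3), so we may assume that it is finite. Let $d\mathbf u$ be Lebesgue measure on $\mathbb C^{MK}$ divided by $\pi^{MK}$. Then
$$\det(\mathbf{YY}^H)^{-1}=\int e^{-\|\mathbf Y^T\mathbf u\|^2}d\mathbf u .$$
The Gaussian vector $\mathbf Y^T\mathbf u$ has covariance $\mathcal T_N(f_{\mathbf u})$, where $f_{\mathbf u}=\frac1N\sum_mS_m|\sum_au_{m,a}p_a|^2$. By (1.5) and (2.3),
$$\mathbb Ee^{-\|\mathbf Y^T\mathbf u\|^2}=\frac1{\det\mathcal T_N(1+f_{\mathbf u})}\le e^{-N\int\log(1+f_{\mathbf u})}\le e^{\langle\log F_\xi(\mathbf u)\rangle},$$
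where $F_\xi(\mathbf u)=\prod_i(1+f_{\mathbf u}(\xi_i))^{-Nh}$.

To compute $Z_\xi=\int F_\xi\,d\mathbf u$, use the variables $w_{m,i}=\sqrt{S_m(\xi_i)/N}\sum_au_{m,a}p_a(\xi_i)$ and the identity
$$\pi^{-M}\int_{\mathbb C^M}(1+\|\mathbf w\|^2)^{-Nh}d\mathbf w=\prod_{m=1}^M(Nh-m)^{-1}.$$
This gives
$$Z_\xi^{-1}=\prod_{m=1}^M\Big[\Big(h-\frac mN\Big)^K|\det(p_a(\xi_i))|^2\prod_iS_m(\xi_i)\Big].$$
Jensen's inequality gives $e^{\langle\log(F_\xi/Z_\xi)\rangle}\le\langle F_\xi/Z_\xi\rangle$. Integrating in $\mathbf u$, we obtain $\mathbb E[\det(\mathbf{YY}^H)^{-1}]\le e^{\langle\log Z_\xi\rangle}$. ∎

**Corollary 2.3.** *Assume (1.1) and $S_m=S$. Fix $c'>0$, and let $\mu$ be a probability measure, possibly depending on $N$, with density at most $1/c'$. There is a constant $C$ such that, almost surely for large $N$,*
$$\frac1{ML}\sum_m\log\det\hat{\mathbf R}_m\ge-LI(\mu)+\int\log S\,d\mu-\log L-C .$$
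*If $c'>c$, the same lower bound holds for $\frac1{ML}\log\det\hat{\mathbf R}$.*

*Proof.* Take $\mathbf P=\mathbf I_L$, $h=c'/L$, and independent $\xi_i$ of law $\mu$. Then $\langle\log V(\xi)\rangle=-L(L-1)I(\mu)\ge-L^2I(\mu)$. For the first claim, apply Lemma 2.2 to each block and use independence, noting that $L(h-1/N)\to c'$. For the second, apply it to $\mathbf W$, noting that $L(h-M/N)\to c'-c$. Conclude with (1.6). ∎

## 3. Convergence under Szegő's condition

This section proves Theorem 1.1.

### 3.1. Proof of (1.2)

Apply Lemma 2.2 with $\mathbf P=\mathbf I_L$, $h=1/L$ and $\xi_i=(i+t)/L$, where $t$ is uniform on $[0,1]$. Then $V(\xi)=L^L$ and $\langle\sum_i\log S_m(\xi_i)\rangle=L\int\log S_m$. This gives the bound on $\mathbb ED^{-1}$.

For the other bound, consider the probability density $\rho_m=S_m\mathbf a_L^H\mathbf R_m^{-1}\mathbf a_L$. Write $\mathbf R_m=\mathbf{CC}^H$ with $\mathbf C$ lower triangular. The entries $\varphi_l$ of $\mathbf C^{-1}\mathbf d_L$ are polynomials with leading coefficients $1/C_{ll}$, and $\rho_m=S_m\frac1L\sum_l|\varphi_l|^2$. Concavity of the logarithm and Jensen's formula give
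$$\int\log\rho_m\ge\int\log S_m-\frac1L\sum_l\log|C_{ll}|^2=-\delta_m .$$
By Pinsker's inequality,
$$\int v\rho_m\le\int v+\sqrt{\delta_m/2}\qquad\text{whenever }0\le v\le1. \tag{3.1}$$

Fix $\boldsymbol\nu^1,\dots,\boldsymbol\nu^{m-1}$ with distinct entries. Let $v(\nu)$ be the squared distance from $\mathbf a_N(\nu)$ to the span of the corresponding $(m-1)L$ vectors. Since $\int\mathbf a_N\mathbf a_N^H=\mathbf I/N$, we have $\int v=1-(m-1)L/N$. Hadamard's inequality for the Schur complement gives
$$G(\boldsymbol\nu^1,\dots,\boldsymbol\nu^m)\le G(\boldsymbol\nu^1,\dots,\boldsymbol\nu^{m-1})\prod_iv(\nu_{m,i}).$$
Integrate the last product against the $m$th factor of (2.1), divided by $\det\mathbf R_m$. By Heine's formula and the arithmetic-geometric mean inequality, the result is
$$\det\big(\mathbf R_m^{-1}\mathcal T_L(vS_m)\big)\le\Big(\frac1L\operatorname{tr}\mathbf R_m^{-1}\mathcal T_L(vS_m)\Big)^L=\Big(\int v\rho_m\Big)^L .$$
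Using (3.1) successively for $m=M,\dots,1$ proves the bound on $\mathbb ED$.

### 3.2. Passage to the limit

Put $c_N=ML/N$. Since $c_N(1+1/M)\le1$,
$$\frac1M\sum_{m=1}^M\log\Big(1-\frac{mL}N\Big)\ge\int_0^{1+1/M}\log(1-c_Nt)\,dt\to\kappa_c .$$
Thus $\liminf\frac1{ML}\log D\ge\kappa_c$ almost surely, by (1.2) and (1.6).

For $\eta>0$, the inequality $\log(a+\epsilon)\le\log(a+\eta)+\epsilon/\eta$ shows in the same way that
$$\limsup\frac1{ML}\log D\le\int_0^1\log(1-ct+\eta)\,dt .$$
Letting $\eta\to0$ gives $\frac1{ML}\log D\to\kappa_c$, which implies the first limit in (ii).

Let $D'=\prod_m(\det\hat{\mathbf R}_m/\det\mathbf R_m)$. By independence, (2.2), and (1.2) for single blocks,
$$\mathbb ED'\le1,\qquad\mathbb E[1/D']\le e^{L\sum_m\delta_m}(1-L/N)^{-ML}.$$
Hence $\frac1{ML}\log D'\to0$ almost surely, and $\hat\kappa_N=\frac1{ML}\log(D/D')\to\kappa_c$. ∎

## 4. Spectral traps

Our counterexamples are built from narrow spectral peaks surrounded by deep notches. Filters of length $L$ can isolate such a peak and extract $k$ rows from each series. If the peak is narrow enough, all $Mk$ rows lie very close to one subspace of dimension at most $Mk/2$. The series then appear strongly dependent.

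Put $\theta=c/1200$ and $\beta=\log(4e^2/\theta)$. Fix an integer $B\ge4\beta+3$ so large that $A=10B\ge1/\theta$ and, for all $k\ge1$,
$$2\cdot10^{-Bk}(1+2Ak/\theta)\le\tfrac12e^{-\beta k},\qquad104Bk\le e^{Bk}. \tag{4.1}$$
These constants depend only on $c$.

**Definition 4.1.** An *$L$-trap* of $S$ is a pair $(\nu_0,\ell)$, with $1/L\le\ell\le1/(2A)$, such that:

- (a) $S\ge e^{-L\ell}$ a.e. on $|\nu-\nu_0|\le\theta\ell$;
- (b) $S\le e^{-AL\ell}$ a.e. on $2\theta\ell\le|\nu-\nu_0|\le A\ell$;
- (c) $\int_{|\nu-\nu_0|\le t}S\le2t$ for all $t>0$.

Its *order* is $k=\lfloor L\ell\rfloor$, so that $k\le L\ell\le2k$. Traps are *disjoint* if their arcs $|\nu-\nu_0|<A\ell$ are disjoint.

**Proposition 4.2.** *Let $M\ge2A$, $c/2\le ML/N\le1$ and $S_m=S$. Suppose that $S$ has a nonempty finite family of disjoint $L$-traps $(\nu_j,\ell_j)$, of orders $k_j\ge k_*\ge3$. Then*
$$\mathbb P\Big(\hat\kappa_N>-\frac1L\sum_jk_j^2\Big)\le2e^{-Mk_*/4}.$$

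The proof occupies the rest of this section. Put $K=\sum k_j$ and $\Sigma=\sum k_j^2$. When working with one trap, we omit $j$ and translate its centre to $0$.

### 4.1. The filters

Let $g=\lceil L/(2Bk)\rceil$ and $g'=\lfloor L/(2k)\rfloor$. Define
$$q(\nu)=\Big(\frac1g\sum_{s=0}^{g-1}e(s\nu)\Big)^{Bk},\qquad p_a(\nu)=\sqrt L\,q(\nu)e(ag'\nu),\quad0\le a<k .$$
The degree of $p_a$ is at most $Bk(g-1)+(k-1)g'<L$. The average defining $q$ has modulus at most $\min(1,1/(2g|\nu|))\le\min(1,B\ell/|\nu|)$. Hence
$$|q(\nu)|\le\min\Big(1,\frac{B\ell}{|\nu|}\Big),\qquad|q(\nu)|\le10^{-Bk}\Big(\frac{A\ell}{|\nu|}\Big)^2\quad\text{for }|\nu|\ge A\ell. \tag{4.2}$$
For $|\nu|\le\theta\ell$, the same average has modulus at least $\cos(\pi(g-1)\nu)\ge\cos(\pi\theta/B)\ge e^{-1/B}$. Thus
$$|q(\nu)|\ge e^{-k}\quad\text{for }|\nu|\le\theta\ell. \tag{4.3}$$
Let $p_{j,a}$ be these polynomials translated to $\nu_j$. Define $\mathbf Y_m$ and $\mathbf Y$ from all $K$ of them, as in Section 2.2.

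### 4.2. Lower bound for each series

Put $h=\theta/L$ and $\xi_{j,i}=\nu_j+(i+t)h$ for $0\le i<k_j$, with $t$ uniform on $[0,1]$. These nodes satisfy (2.3), are $h$-separated, and lie in the arcs of condition (a).

Consider the matrix $\mathbf E=L^{-1/2}(p_{j,a}(\xi_{j',i}))$, with rows $(j,a)$ and columns $(j',i)$. Let $\|\cdot\|_\infty$ denote the largest absolute row sum. A diagonal block of $\mathbf E$ has the form
$$\mathbf E_{jj}=(\zeta_i^a)_{a,i}\operatorname{diag}\big(q((i+t)h)\big),\qquad\zeta_i=e(g'(i+t)h).$$
Since $\theta/(4k)\le g'h\le\theta/(2k)$, we have $|\zeta_i-\zeta_{i'}|\ge\theta|i-i'|/k$. The absolute coefficients of the $i$th Lagrange polynomial therefore sum to at most
$$\frac{(2k/\theta)^{k-1}}{i!\,(k-1-i)!}\le\frac{(4k/\theta)^{k-1}}{(k-1)!}\le(4e/\theta)^k .$$
Together with (4.3), this gives $\|\mathbf E_{jj}^{-1}\|_\infty\le e^{\beta k_j}$.

By (4.2) and (4.1), the absolute entries of a row outside its diagonal block sum to at most
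$$2\cdot10^{-Bk}\sum_{s\ge0}\Big(\frac{A\ell}{A\ell+sh}\Big)^2\le2\cdot10^{-Bk}\Big(1+\frac{A\ell}h\Big)\le\tfrac12e^{-\beta k}.$$
So $\mathbf E=\operatorname{diag}(\mathbf E_{jj})(\mathbf I+\mathbf F)$ with $\|\mathbf F\|_\infty\le\frac12$. This norm bounds the spectral radius, so $|\det\mathbf E|\ge2^{-K}e^{-\beta\Sigma}$. In particular, the $p_{j,a}$ are linearly independent.

We have $1/N\le1/(2AL)\le h/2$, and $\log S(\xi_{j,i})\ge-2k_j$ by (a). Lemma 2.2 for one block gives
$$-\log\mathbb E\big[\det(\mathbf Y_m\mathbf Y_m^H)^{-1}\big]\ge-K\log(8/\theta)-(2\beta+2)\Sigma\ge-4\beta\Sigma .$$
By independence and Markov's inequality, outside an event of probability at most $e^{-M\Sigma}$,
$$\sum_m\log\det(\mathbf Y_m\mathbf Y_m^H)\ge-(4\beta+1)M\Sigma. \tag{4.4}$$

### 4.3. Upper bound for all series together

Fix one trap. Let $\mathbf Z$ be the $N\times Mk$ matrix whose columns are the transposed rows of $\mathbf Y$ attached to it. Each column $\mathbf y$ has covariance $L\int|q|^2S\,\mathbf a_N\mathbf a_N^H$.

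Put $d=\lfloor Mk/2\rfloor\ge Mk/3$. Let $\boldsymbol\Pi$ be the orthogonal projection onto the span of the vectors $(s^r)_{0\le s<N}$, $0\le r<d$. For $|\nu|\le2\theta\ell$, Taylor's formula and $N\ell\le4Mk/c$ give
$$\|(\mathbf I-\boldsymbol\Pi)\mathbf a_N(\nu)\|\le\frac{(2\pi N|\nu|)^d}{d!}\le\Big(\frac{48\pi e\theta}c\Big)^d\le e^{-d}.$$
Let $\epsilon=e^{-4Bk}$ and $\mathbf H=\epsilon\boldsymbol\Pi+(\mathbf I-\boldsymbol\Pi)$. Since $2d\ge Ak$, the function $\mathbf a_N^H\mathbf{Ha}_N$ is at most $2\epsilon$ on this arc. It is at most $1$ everywhere.

Condition (c) implies $\int\phi(|\nu|)S(\nu)d\nu\le2\int_0^\infty\phi$ for every nonincreasing $\phi\ge0$. We split the integral below at $|\nu|=2\theta\ell$ and $|\nu|=A\ell$. Using (4.2) on all three parts, (b) on the middle one and (c) on the other two, we get
$$\mathbb E\,\mathbf y^H\mathbf{Hy}=L\int|q|^2S\,\mathbf a_N^H\mathbf{Ha}_N\le(16+8+80)Bk\,\epsilon\le e^{-3Bk}. \tag{4.5}$$

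Any compression of $\mathbf H$ has at most $d$ eigenvalues below $1$, and they are at least $\epsilon$. With Hadamard's inequality, this gives
$$\epsilon^d\det(\mathbf Z^H\mathbf Z)\le\det(\mathbf Z^H\mathbf{HZ})\le\prod_{\mathbf y}\mathbf y^H\mathbf{Hy}.$$
Since $\log t\le-3Bk+e^{3Bk}t$, it follows that
$$\log\det(\mathbf Z^H\mathbf Z)\le-BMk^2+e^{3Bk}\sum_{\mathbf y}\mathbf y^H\mathbf{Hy}.$$
Sum over the traps and apply Fischer's inequality:
$$\log\det(\mathbf{YY}^H)\le-BM\Sigma+\sum_mQ_m .$$
Here $Q_m$ is a nonnegative Hermitian form in $x_m$, and $\mathbb EQ_m\le K$ by (4.5).

Each $Q_m$ is a nonnegative combination of standard exponential variables, so convexity gives $\mathbb Ee^{Q_m/(2K)}\le2$. By independence,
$$\mathbb P\Big(\sum_mQ_m>M\Sigma\Big)\le2^Me^{-M\Sigma/(2K)}\le e^{-Mk_*/4}.$$
Outside this event,
$$\log\det(\mathbf{YY}^H)\le-(B-1)M\Sigma. \tag{4.6}$$

### 4.4. End of the proof

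The statistic $\hat\kappa_N$ is unchanged when each $\mathbf W_m$ is multiplied on the left by an invertible matrix. Complete $\mathbf Y_m$ to a basis of the row space of $\mathbf W_m$, using orthonormal rows orthogonal to those of $\mathbf Y_m$. Fischer's inequality then gives
$$ML\hat\kappa_N\le\log\det(\mathbf{YY}^H)-\sum_m\log\det(\mathbf Y_m\mathbf Y_m^H).$$
When (4.4) and (4.6) hold, the right side is at most $-(B-4\beta-2)M\Sigma\le-M\Sigma$. This proves Proposition 4.2. ∎

## 5. The counterexamples

### 5.1. Proof of Theorem 1.2

Let $S^\star$ be the even rearrangement of $S$ that is nondecreasing in $|\nu|$. Choose $0<u<u'<\frac12$ with $S^\star(u)>0$. The statistic is scale invariant, so we may assume $S^\star(u')\le1$ and $\int S\le u'$.

For large $i$, set
$$k_i=\Big\lfloor A^{-1}\min\big(2^i,-\log S^\star(2^{-i})\big)\Big\rfloor .$$
This sequence is nondecreasing. Comparison with the divergent integral of $-\log S^\star$ shows that $\sum_i2^{-i}k_i=\infty$, so $k_i\to\infty$. Choose $i_0$ such that
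$$2^{-i_0}\le\min(u/2,\,u'-u),\qquad k_{i_0}\ge3,\qquad e^{-k_{i_0}}\le S^\star(u).$$

Partition $\{i\ge i_0\}$ into consecutive finite sets $\mathcal B_1,\mathcal B_2,\dots$ with $\sum_{i\in\mathcal B_r}2^{-i}k_i\ge r$. By (1.1), we can choose $N_1<N_2<\cdots$ whose dimensions $M_r,L_r$ satisfy
$$M_r\ge\max(r,2A),\qquad M_rL_r/N_r\ge c/2,\qquad L_r\ge2^{i+2}Ak_i\quad(i\in\mathcal B_r).$$
For $i\in\mathcal B_r$, put $\ell_i=k_i/L_r$. Inside $(2^{-i-1},2^{-i})$, select at least $2^{-i}L_r/(8Ak_i)$ disjoint open intervals of radius $A\ell_i$. On these intervals, $S^\star\le e^{-Ak_i}$.

The central parts, of radius $\theta\ell_i$, of all the selected intervals have total length at most $2^{-i_0}$. Exchange them, by translations, with disjoint subintervals of $[u,u']$. This turns $S^\star$ into a rearrangement $\tilde S$ of $S$.

Each interval selected for $i\in\mathcal B_r$ now defines an $L_r$-trap of $\tilde S$ of order $k_i$. Conditions (a) and (b) hold by construction. Condition (c) holds for $t\le u'/2$ because $\tilde S\le1$ on $[-u',u']$, and for larger $t$ because $\int\tilde S\le u'$.

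By Proposition 4.2, with probability at least $1-2e^{-3r/4}$,
$$\hat\kappa_{N_r}\le-\frac1{8A}\sum_{i\in\mathcal B_r}2^{-i}k_i\le-\frac r{8A}.$$
The Borel–Cantelli lemma gives the divergence. The equivalence follows from Theorem 1.1, since $\int\log S$ is invariant under rearrangement. ∎

### 5.2. Proof of Theorem 1.3

We begin with the lower bound. Fix $c'\in(c,1)$. Choose a smooth, compactly supported $\psi$ on $\mathbb R$ with
$$\psi=-1\text{ on }[-1,1],\qquad-1\le\psi\le1/c'-1,\qquad\int\psi=0 .$$
Put $a=L^{-1/(1+\alpha)}$ and, for large $L$, $d\mu=(1+\psi(\nu/a))d\nu$. Since $|\hat\psi(t)|=O(\min(|t|,1/|t|))$,
$$I(\mu)=a^2\sum_{s\ge1}\frac{|\hat\psi(as)|^2}s=O(a^2).$$
As $\mu$ vanishes on $[-a,a]$, (1.3) gives $-\int\log S\,d\mu=O(a^{1-\alpha})$.

Now $La^2=a^{1-\alpha}=L^\gamma$. So Corollary 2.3 yields $\frac1{ML}\log\det\hat{\mathbf R}\ge-CL^\gamma$ for large $N$, almost surely. Since $\det\mathbf R_m\le1$, (2.2) and (1.6) give $\limsup\frac1{ML}\sum_m\log\det\hat{\mathbf R}_m\le0$. The first claim follows.

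For the example, put $\varepsilon=16^{-1-\alpha}/A$. Choose a smooth $\chi:(0,\infty)\to[\varepsilon,1]$ with $\chi(4t)=\chi(t)$ and
$$\chi(t)=\varepsilon\ \text{ for }|t-1|\le\frac\theta{4A},\qquad\chi(t)=1\ \text{ for }\frac\theta{2A}\le|t-1|\le\frac14 .$$
Let $\chi_0$ be smooth with values in $[0,1]$, equal to $1$ on $[-\frac13,\frac13]$ and to $0$ near $\pm\frac12$. Define
$$S(\nu)=\exp\big(-\chi_0(\nu)\chi(|\nu|)|\nu|^{-\alpha}\big),\qquad S(0)=0 .$$
This density satisfies (1.3). It is $C^\infty$, because near $0$ each derivative is bounded by a power of $1/|\nu|$ times $\exp(-\varepsilon|\nu|^{-\alpha})$.

For large $L$, let $\nu_0$ be the power of $1/4$ satisfying
$$2^{-\alpha}4^{-1-\alpha}<L\nu_0^{1+\alpha}\le2^{-\alpha},$$
and put $\ell=\nu_0/(4A)$. The arc $|\nu-\nu_0|\le A\ell$ lies in $[\nu_0/2,2\nu_0]$, where
$$\varepsilon\nu^{-\alpha}\le L\ell,\qquad\nu^{-\alpha}\ge AL\ell .$$
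Thus $(\nu_0,\ell)$ is an $L$-trap of order $k\asymp L^{\alpha/(1+\alpha)}$. We have $k^2/L\asymp L^\gamma$, and $Mk$ is at least a constant times $\sqrt N$. Proposition 4.2 and the Borel–Cantelli lemma complete the proof. ∎

## 6. Band-limited series

### 6.1. The constrained equilibrium problem

Let $\mathcal M_c$ be the set of probability measures on $\Gamma$ with density at most $1/c$. It is empty for $c>b$. For $0\le s<b$, define $y_s>0$ and $\mathcal J(s)$ by
$$y_s^2=\sin^2\frac{\pi b}2-\cos^2\frac{\pi b}2\tan^2\frac{\pi s}2,\qquad\mathcal J(s)=-\int_0^1(1-t)\log y_{st}^2\,dt .$$
The function $\mathcal J$ is continuous on $[0,b)$, and the right side of (1.4) equals $\mathcal J(0)-\mathcal J(c)$.

We use the following classical facts (see [13] for background). The arc $\Gamma_s=\{|\sin\pi\nu|\le y_s\}$ has logarithmic capacity $y_s$. Its equilibrium measure $\omega_s$ has density $\cos\pi\nu/\sqrt{y_s^2-\sin^2\pi\nu}$. The logarithmic potential of $\omega_s$ is at most $-\log y_s$, with equality on $\Gamma_s$. In particular, $\mathcal J(0)$ is the minimal energy of a probability measure on $\Gamma=\Gamma_0$.

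**Lemma 6.1.** *For $0<c<b$, we have $\min_{\mathcal M_c}I=\mathcal J(c)$.*

*Proof.* For $\nu$ in the interior of $\Gamma$, put $w(\nu)=(1-\cos^2(\pi b/2)/\cos^2\pi\nu)^{1/2}$. The density of $\omega_s$ can be rewritten as
$$\frac{\cos(\pi s/2)}{\sqrt{w(\nu)^2-\sin^2(\pi s/2)}}\quad\text{on }\{\sin(\pi s/2)<w(\nu)\}.$$
Hence $\mu_c=\frac1c\int_0^c\omega_s\,ds$ has density
$$\frac2{\pi c}\arcsin\min\Big(1,\frac{\sin(\pi c/2)}{w(\nu)}\Big).$$
This is at most $1/c$, with equality on $\Gamma\setminus\Gamma_c$.

The arcs $\Gamma_s$ decrease with $s$. So the potential $U$ of $\mu_c$ equals its maximum $U_0$ throughout $\Gamma_c$. For $\mu\in\mathcal M_c$, convexity of $I$ gives
$$I(\mu)-I(\mu_c)\ge2\int_{\Gamma\setminus\Gamma_c}(U-U_0)\,d(\mu-\mu_c)\ge0 .$$
The mutual energy of $\omega_s$ and $\omega_{s'}$ is $-\log y_{\min(s,s')}$. Integrating it gives $I(\mu_c)=\mathcal J(c)$. ∎

### 6.2. Proof of Theorem 1.4

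Apply Corollary 2.3 to $\mu_{c'}$, for which $\int\log S\,d\mu_{c'}$ is finite. Letting $c'\downarrow0$ for the diagonal blocks, and $c'\downarrow c$ for the full matrix, we obtain almost surely
$$\liminf\frac{\sum_m\log\det\hat{\mathbf R}_m}{ML^2}\ge-\mathcal J(0),\qquad\liminf\frac{\log\det\hat{\mathbf R}}{ML^2}\ge-\mathcal J(c). \tag{6.1}$$
The first inequality holds for every $c$, and the second for $c<b$.

For the upper bounds, let $I_r(\mu)=\sum_{s\ge1}r^s|\hat\mu(s)|^2/s$, where $0<r<1$. This functional is convex and weakly continuous, and it increases to $I$ as $r\uparrow1$. On the unit circle, $r|1-z|^2\le|1-rz|^2$. So any $K$ frequencies with empirical measure $\lambda$ satisfy
$$\frac{\log V}{K^2}\le-I_r(\lambda)+\log\frac1r+\frac1K\log\frac1{1-r}. \tag{6.2}$$

Heine's formula gives $\det\mathbf R_m\le(\int S)^L\max_{\Gamma^L}V$. By (6.2) and weak compactness, $\limsup L^{-2}\log\det\mathbf R_m\le-\mathcal J(0)$. Combining this with (2.2), (1.6) and (6.1),
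$$\frac1{ML^2}\sum_m\log\det\hat{\mathbf R}_m\to-\mathcal J(0)\quad\text{a.s.} \tag{6.3}$$

For the full matrix, (2.1) gives
$$\mathbb E\det\hat{\mathbf R}\le\Big(\int S\Big)^{ML}\,G(\boldsymbol\nu)\prod_mV(\boldsymbol\nu^m), \tag{6.4}$$
where $\boldsymbol\nu=(\boldsymbol\nu^1,\dots,\boldsymbol\nu^M)\in\Gamma^{ML}$ maximizes the right side.

The squared distance from $\mathbf a_N(\nu)$ to a proper subspace has integral at least $1/N$. We can therefore add frequencies one at a time, each multiplying $G$ by at least $1/N$, until we have a family $\tilde{\boldsymbol\nu}$ of $N$ frequencies. As $G(\tilde{\boldsymbol\nu})=N^{-N}V(\tilde{\boldsymbol\nu})$, this shows that $G(\boldsymbol\nu)\le V(\tilde{\boldsymbol\nu})$.

From any subsequence, extract one along which the empirical measures of $\boldsymbol\nu$ and $\tilde{\boldsymbol\nu}$ converge weakly, to $\mu$ and $\tau$ respectively. Then $\mu$ is carried by $\Gamma$ and $c\mu\le\tau$. By (6.2) and convexity of $I_r$,
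$$\limsup\frac1{ML^2}\sum_m\log V(\boldsymbol\nu^m)\le-I(\mu),\qquad\limsup\frac{\log G(\boldsymbol\nu)}{N^2}\le-I(\tau).$$
If $\tau$ is not Lebesgue measure, then $I(\tau)>0$. Since $N^2/(ML^2)\ge M\to\infty$, it follows that $(ML^2)^{-1}\log G(\boldsymbol\nu)\to-\infty$. If $\tau$ is Lebesgue measure, then $\mu\in\mathcal M_c$, and we use $G\le1$.

In both cases, (6.4) gives $\limsup(ML^2)^{-1}\log\mathbb E\det\hat{\mathbf R}\le-\inf_{\mathcal M_c}I$ along the extracted subsequence. This bound therefore holds along the full sequence. By (1.6),
$$\limsup\frac{\log\det\hat{\mathbf R}}{ML^2}\le-\inf_{\mathcal M_c}I\quad\text{a.s.}$$
The right side is $-\mathcal J(c)$ for $c<b$ and $-\infty$ for $c>b$. Together with (6.1) and (6.3), this proves Theorem 1.4. ∎

## References

[1] P. Loubaton, X. Mestre, *Spectral convergence of large block-Hankel Gaussian random matrices*, arXiv:1704.06651.

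[2] P. Loubaton, *On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices*, arXiv:1405.2006.

[3] P. Loubaton, X. Mestre, *On the asymptotic behaviour of the eigenvalue distribution of block correlation matrices of high-dimensional time series*, arXiv:2004.07226.

[4] A. Bandeira, M. Boedihardjo, R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math. 234 (2023).

[5] P. Loubaton, A. Rosuel, *Large random matrix approach for testing independence of a large number of Gaussian time series*, arXiv:2007.08806.

[6] Z. Bao, J. Hu, X. Xu, X. Zhang, *Spectral statistics of sample block correlation matrices*, arXiv:2207.06107.

[7] M. Rosenblatt, *Some purely deterministic processes*, J. Math. Mech. 6 (1957).

[8] R. Shah, J. Urschel, *On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices*, arXiv:2604.15135.

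[9] E. A. Rakhmanov, *Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable*, Sb. Math. 187 (1996).

[10] J. S. Geronimo, K. Liechty, *The Fourier extension method and discrete orthogonal polynomials on an arc of the circle*, arXiv:1901.03453.

[11] V. S. Buyarov, E. A. Rakhmanov, *Families of equilibrium measures in an external field on the real axis*, Sb. Math. 190 (1999).

[12] B. Simon, *Orthogonal Polynomials on the Unit Circle*, American Mathematical Society, 2005.

[13] E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.
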